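\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{parametrization}{Parametrization}[section]
\newtheorem{remark}{Remark}
\newcommand{\Sg}{\mathfrak{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\title{When can one momentum replace another?\\ Exact limits of learning rate tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jelassi and Li (2022) constructed a classification problem on which a cubic convolutional network generalizes better with momentum close to $1$ than with gradient descent (GD). Experiments suggest that such gains can often be recovered by retuning the learning rate. We determine exactly when this is guaranteed. We allow the heavy-ball method any learning rate schedule and any stopping time, chosen with full knowledge of the problem, and prove that momentum $\gamma$ can always replace momentum $\gamma_*$ if and only if $\gamma_*\in\{0,\gamma,\gamma^2,\dots\}$. For each $\gamma_*\in(0,1)$, we construct linearly separable problems on which the best test error available with momentum $\gamma$ tends to $\frac12(1-\frac1D)$. Here $D$ is the denominator of $\log\gamma_*/\log\gamma$, and $D=\infty$ if this ratio is irrational or $\gamma=0$. For example, momentum $0.9$ with a constant learning rate can have vanishing test error while no schedule lets GD, or momentum $0.99$, beat random guessing. The results hold for the network of Jelassi and Li and for logistic regression.
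\end{abstract}

\section{Introduction}

Networks trained with momentum often outperform those trained without it \citep{sutskever}. \citet{jl} gave a theoretical account of this observation. On their data distribution, gradient descent with momentum (GD+M) reuses old gradients to strengthen a feature that GD learns only partially. Their separation is limited in three ways. The gap in test error is $1/\poly(d)$, where $d$ is the dimension. The momentum is $1-\mathrm{polylog}(d)/d$. Finally, GD uses a constant learning rate of size at most $\tilde O(1)$ and cannot stop early.

The last restriction matters. \citet{leclerc} observed that a reduction in momentum can be compensated by a larger learning rate, and in continuous-time models the two parameters act through a single combination \citep{papazov}. A comparison of momenta should therefore tune the learning rate for each. This leads to our question:
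\begin{center}
\emph{For which $\gamma$ and $\gamma_*$ can momentum $\gamma$, with the best possible learning rate schedule,\\ always generalize as well as momentum $\gamma_*$?}
\end{center}
One might expect the answer to be all pairs, or all pairs with $\gamma\ge\gamma_*$. Both guesses are wrong.

\begin{theorem}[Informal, simulation]
If $\gamma_*\in\{0,\gamma,\gamma^2,\dots\}$, then on every problem, tuned momentum $\gamma$ generalizes at least as well as tuned momentum $\gamma_*$.
\end{theorem}

\begin{theorem}[Informal, separation]
In every other case, there are problems on which momentum $\gamma_*$ with a constant learning rate reaches test error $o(1)$, while every iterate of every schedule with momentum $\gamma$ has test error at least $\frac14-o(1)$. The bound is $\frac12-o(1)$ for GD and for all but countably many $\gamma$.
\end{theorem}

The separation of \citet{jl} can thus be improved in all three respects at once. The gap can be that between perfect prediction and guessing, any fixed positive momentum suffices, and GD may be tuned arbitrarily. The paper is organized as follows.
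\begin{itemize}
\item[--] Section~\ref{sec:setup} defines the data distribution and the algorithms.
\item[--] Section~\ref{sec:results} gives the optimal test error for every momentum (Table~\ref{tab}). As a function of $\log\gamma_*/\log\gamma$, it is an affine image of Thomae's popcorn function. We also give the optimal error when the momentum may vary in $[0,\gamma]$.
\item[--] Sections~\ref{sec:lower} and~\ref{sec:upper} present the lemmas behind the lower and upper bounds. The Appendix proves them in full.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcccccccc}
\toprule
Momentum $\gamma$ & $0$ & $0.729$ & $0.81$ & $0.89$ & $0.9$ & $\sqrt{0.9}$ & $0.95$ & $0.99$\\
\midrule
Best test error & $1/2$ & $1/3$ & $1/4$ & $1/2$ & $0$ & $0$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Limits given by Theorem~\ref{thm:main} for $\gamma_*=0.9$. All columns refer to the same sequence of problems.}\label{tab}
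\end{table}

\paragraph{Insights on the setting.} As in \citet{jl}, small margin data carry features that are too weak to be learned from those data alone. We use $K$ such features. Large margin data launch the weights along an auxiliary direction, which we call the \emph{clock}, and then stop contributing to the gradient. A third group of data, the \emph{probes}, teaches feature $k$ only while the clock lies in a narrow window $I_k$. The windows approach a limit point geometrically, with ratio $\gamma_*$.

\paragraph{Why does only the right momentum generalize?} After the launch, the clock coasts, and its distance to its resting point shrinks by a factor $\gamma$ at each step. If $\gamma=\gamma_*$, it lands in every window. Otherwise it lands in a window only when a power of $\gamma$ meets a power of $\gamma_*$. A schedule could steer the clock from one window to the next using the probe gradients. But the early steps of such a schedule are exponentially larger than the late ones, and they outweigh whatever the late windows teach.

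\citet{jl} ask whether momentum can help through mechanisms other than their historical feature amplification. In our construction it does: the stored launch gradient contains none of the $K$ features. It determines \emph{where the later gradients are evaluated}.

\subsection*{Related Work}

\paragraph{Generalization with momentum.} The closest work is \citet{jl}, whose network, loss and division into large and small margin data we adopt. Our decomposition of the weights into signal and noise follows that paper and \citet{cao}. \citet{ghosh} derive an implicit regularizer for momentum, and \citet{papazov} show that momentum flow can find sparser solutions than gradient flow in diagonal linear networks. On separable linear problems with small learning rates, GD and GD+M have the same limiting direction \citep{soudry,wang22}. None of these results excludes compensation by a learning rate schedule.

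\paragraph{Trading momentum for learning rate.} \citet{wang24} prove that momentum has little effect on SGD at small learning rates. \citet{lu} attribute its speed in river-valley landscapes to the larger learning rates that it stabilizes. The acceleration rule of \citet{papazov} says that momenta $\gamma$ and $\gamma^\rho$ follow approximately the same path for every real $\rho>0$, when both are near $1$ and the continuous-time approximation is accurate. Our results show that a guarantee on all problems holds only for integer $\rho$.

\paragraph{Lower bounds for schedules.} Recent work bounds the convergence rates of GD \citep{machen,yeliu} and of the heavy-ball method \citep{mazhang} under predetermined schedules. There, the hard function is chosen after the schedule, and the obstruction is the number of steps. Here the schedule is chosen after the problem, the number of steps is unlimited, and the bound concerns test error.

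\section{Setting and algorithms}\label{sec:setup}

We fix $\gamma_*\in(0,1)$ and $q\in\{1,3\}$, and construct one problem for each large integer $K$. The problem does not depend on the momentum $\gamma$ used to solve it.

\paragraph{General notations.} We write $\Sg(x)=1/(1+e^x)$ and $x_+=\max(x,0)$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$ with $\gamma,\gamma_*$ fixed, and $K$ is always large enough in terms of $\gamma,\gamma_*$. The symbol $o_d(1)$ refers to $d\to\infty$ with $K$ and the sample size fixed. All estimates are uniform over schedules and stopping times. We set $\theta=K^{-10}$ and $\varepsilon=K^{-20}$.

\paragraph{Learner model.} The network has $m=K$ neurons and output
\[
f_{\bm W}(\bm X)=\sum_{r=1}^m\langle\bm w_r,\bm X\rangle^q .
\]
For $q=3$, this is the network of \citet{jl} on inputs with one nonzero patch. For $q=1$, it is a linear classifier. The weights $\bm w_r^{(0)}\sim\mathcal N(0,\sigma_0^2\mathbf I_d)$ are independent.

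\paragraph{Windows and filters.} For $k\in[K]$, let
\[
I_k=\big\{x:\ |1-x-q\gamma_*^{K+k}|\le q\gamma_*^{K+k}/K\big\},
\]
and let $I_k'$ be the middle half of $I_k$. These windows are disjoint subintervals of $[\frac12,1)$, ordered from left to right. The next lemma supplies combinations of sigmoids that are positive only inside a window.

\begin{lemma}[Filters]\label{lem:filter}
There are a set $\mathcal J=\{-1,0,\dots,J\}$ with $J\ge1$ and reals $(b_{jk})_{j\in\mathcal J,k\in[K]}$, with $b_{-1,k}=-2\theta$ and $b_{0,k}=-\theta$, such that the following holds. Put $A_{-1}=A_0=\frac12$, $A_j=j$ for $j\ge1$, and $B_k(x)=\sum_{j\in\mathcal J}A_jb_{jk}\Sg(A_jx)$. Then
\begin{align}
B_k(x)&\le e^{-x}(\one_{I_k}(x)-\theta)&&\text{for }x\ge0,\label{eq:Bup}\\
B_k(x)&\ge\tfrac13\one_{I_k'}(x)-6\theta&&\text{for }x\in\{0\}\cup[2/K,\infty).\label{eq:Blow}
\end{align}
\end{lemma}

\paragraph{Data distribution.} Let $\bm v,\bm u_1,\dots,\bm u_n,\bm w_1^*,\dots,\bm w_K^*$ be orthonormal vectors in $\mathbb R^d$, and let $\Pi$ project onto their orthogonal complement. The label $y$ is uniform on $\{-1,1\}$ and $\bm X=y\bm x$, where $\bm x$ is drawn independently of $y$ as follows.
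\begin{enumerate}
\item \emph{Large margin data}, with probability $1/K$: $\bm x=\alpha(\bm u_i+\kappa\bm v)$, with $i$ uniform in $[n]$.
\item \emph{Probes}, with probability $1/K$: $\bm x=(A_j/m)^{1/q}(\bm v+\delta b_{jk}\bm w_k^*)$, with $(j,k)$ uniform in $\mathcal J\times[K]$.
\item \emph{Small margin data}, otherwise: $\bm x=\beta\bm w_k^*+\bm\xi$, with $k$ uniform in $[K]$ and $\bm\xi\sim\mathcal N(0,\sigma^2\Pi)$.
\end{enumerate}

\begin{parametrization}\label{par}
Let $\kappa=\gamma_*^{3K}/K$ and $p=q/(K^3|\mathcal J|)$. We take $\delta>0$ small enough and $n$ large enough in terms of $K$. We then take any sample size $N\ge N_0(K)$ and any dimension $d\ge d_0(K,N)$, where $N_0$ and $d_0$ are sufficiently large. Finally,
\[
\sigma_0=d^{-1/2},\qquad\sigma=d^{-3/2},\qquad\beta=d^{-4/3},\qquad\eta=\frac{K^3\sigma}{\beta p\delta},\qquad\alpha^q=\frac{2K}{q\kappa\eta\sigma_0^{q-1}}.
\]
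\end{parametrization}
As $d\to\infty$, we have $\eta\asymp d^{-1/6}$, $\alpha\to\infty$ and $(\alpha\sigma_0)^q\asymp d^{-1/3}$. The vector $\bm v+\sum_k\bm w_k^*$ separates the distribution with positive margin.

\paragraph{Training objective and test error.} Given $N$ independent samples, the training loss is $\widehat L(\bm W)=\frac1N\sum_i\log(1+e^{-y_if_{\bm W}(\bm X_i)})$, without weight decay. The test error is $\mathbb P[yf_{\bm W}(\bm X)\le0]$. Since $q$ is odd, $yf_{\bm W}(\bm X)=f_{\bm W}(\bm x)$.

\paragraph{Algorithms.} For $\gamma\in[0,1)$, we consider the heavy-ball iteration \citep{polyak}
\begin{equation}\label{eq:HB}\tag{GD+M}
\bm W^{(t+1)}=\bm W^{(t)}+\gamma_t(\bm W^{(t)}-\bm W^{(t-1)})-(1-\gamma)\eta_t\nabla\widehat L(\bm W^{(t)}),\qquad\bm W^{(-1)}=\bm W^{(0)},
\end{equation}
with $\eta_t\ge0$ and $\gamma_t\in[0,\gamma]$. The case $\gamma=0$ is GD. With $\gamma_t\equiv\gamma$ and a constant learning rate, this is exactly the GD+M algorithm of \citet{jl}.

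Let $\Err(\gamma)$ be the infimum of the test error of $\bm W^{(T)}$ over all $T\ge0$ and all schedules $(\eta_t)$, with $\gamma_t\equiv\gamma$. Let $\Err_\le(\gamma)$ be the infimum when $(\gamma_t)$ is also free. Both infima are taken \emph{after} the sample and the initialization are drawn. They cover warm-up, arbitrarily large steps, line searches, and rules that consult the test distribution.

\begin{remark}
The distribution of \citet{jl} gives no polynomial gap against this benchmark. Its parameters are $\alpha=\tilde\Theta(d^{0.249})$, $\beta=d^{-0.251}$, $\sigma=d^{-0.509}$ and $\sigma_0=\tilde\Theta(d^{-1/2})$. With high probability, one GD step of size $1$ raises the largest correlation with the feature to $\tilde\Omega(\alpha^3\sigma_0^2)=\tilde\Omega(d^{-0.253})$, lowers none, and leaves weights of norm $\tilde O(1)$. The largest signal pre-activation of a test point is then $\tilde\Omega(d^{-0.504})$, while its noise pre-activations are $\tilde O(d^{-0.509})$ with probability $1-d^{-\omega(1)}$. Hence $\Err(0)\le d^{-\omega(1)}$ on that distribution.
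\end{remark}

\section{Main results}\label{sec:results}

We start with the replacements that are always possible.

\begin{theorem}\label{thm:sim}
For every distribution, sample and initialization, every $\gamma\in[0,1)$ and every integer $l\ge1$, we have $\Err(\gamma)\le\Err(\gamma^l)$ and $\Err(\gamma)\le\Err(0)$.
\end{theorem}

The proof inserts $l-1$ steps with zero learning rate after each step. Our main theorem shows that there are no other universal replacements. With $\min\emptyset=\infty$, define
\[
D(\gamma)=\min\big\{j\ge1:\gamma_*^j\in\{\gamma,\gamma^2,\dots\}\big\},\qquad D_\le(\gamma)=\min\{j\ge1:\gamma_*^j\le\gamma\},
\]
where $j$ ranges over the integers. When finite, $D(\gamma)$ is the denominator of $\log\gamma_*/\log\gamma$ in lowest terms.

\begin{theorem}\label{thm:main}
Under Parametrization~\ref{par}, the following limits hold in probability as $K\to\infty$, for every $\gamma\in[0,1)$:
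\[
\Err(\gamma)\to\frac12\Big(1-\frac1{D(\gamma)}\Big),\qquad\Err_\le(\gamma)\to\frac12\Big(1-\frac1{D_\le(\gamma)}\Big).
\]
The first limit is attained after $K^2$ steps with the constant learning rate $\eta$, which is deterministic and independent of $\gamma$. If $D(\gamma)=1$, the training classification error of this iterate also tends to zero.
\end{theorem}

Since $D(\gamma_*)=1$, the two theorems answer our question.

\begin{corollary}
Let $\gamma,\gamma_*\in[0,1)$. The inequality $\Err(\gamma)\le\Err(\gamma_*)$ holds on every problem if and only if $\gamma_*\in\{0,\gamma,\gamma^2,\dots\}$. Otherwise it can fail by $\frac14-o(1)$, and by $\frac12-o(1)$ when $D(\gamma)=\infty$. If $\gamma<\gamma_*$, a gap of $\frac14-o(1)$ remains when the momentum may vary freely in $[0,\gamma]$.
\end{corollary}

\paragraph{Main objects.} The analysis follows the quantities below. We omit the time index when it is clear.
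\begin{itemize}
\item[--] Projections: $z_r=\langle\bm w_r,\bm v\rangle$ and $c_{r,k}=\langle\bm w_r,\bm w_k^*\rangle$.
\item[--] Clock: $F=\frac1m\sum_rz_r^q$.
\item[--] Sizes: $M=\max_r|z_r|$ and $R=\max_r\|\Pi\bm w_r\|_2$.
\item[--] Clock gradient: $P_r=-\langle\nabla_{\bm w_r}\widehat L,\bm v\rangle$. We write the contribution of the probes to $P_r$ as $pKQ_r$.
\item[--] Feature gradient: we write the contribution of the probes to $-\langle\nabla_{\bm w_r}\widehat L,\bm w_k^*\rangle$ as $p\delta G_{r,k}$.
\end{itemize}

\paragraph{Clock and signal iterates.} With $\bm x_i=y_i\bm X_i$ and the convention $x^0=1$,
\begin{equation}\label{eq:grad}
-\nabla_{\bm w_r}\widehat L=\frac qN\sum_{i=1}^N\Sg(f_{\bm W}(\bm x_i))\langle\bm w_r,\bm x_i\rangle^{q-1}\bm x_i .
\end{equation}
The coefficients of the $\bm x_i$ are nonnegative. Hence $P_r\ge0$, and $z_r$, $\langle\bm w_r,\bm u_i\rangle$ and $F$ are non-decreasing under every schedule. Unrolling \eqref{eq:HB} gives
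\begin{equation}\label{eq:unroll}
\bm W^{(T)}=\bm W^{(0)}-\sum_{t<T}\omega_{t,T}\nabla\widehat L(\bm W^{(t)}),\qquad\omega_{t,T}=(1-\gamma)\eta_t\sum_{s=t}^{T-1}\prod_{l=t+1}^s\gamma_l\in[(1-\gamma)\eta_t,\eta_t].
\end{equation}
The amount of feature $k$ that neuron $r$ has received from the probes is $C_{r,k}^{(T)}=p\delta\sum_{t<T}\omega_{t,T}G_{r,k}^{(t)}$.

\section{Analysis of arbitrary schedules}\label{sec:lower}

The lemmas in this section and the next hold on one event of probability $1-o(1)$, defined in Appendix~\ref{app:grad}. This event depends only on the sample and the initialization.

\paragraph{Step 1: Reducing the gradient to the clock.} While the clock is bounded, the probes implement the filters. Afterwards they never again increase a feature. Let $\Phi(x)=\sum_{j\in\mathcal J}A_j\Sg(A_jx)$.

\begin{lemma}\label{lem:grad}
There is $\bar F\ge2$, depending only on $K$ and the filters, such that at every iterate of \eqref{eq:HB} and for all $r,k$:
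\begin{enumerate}
\item If $F\le\bar F$, then $|G_{r,k}-z_r^{q-1}B_k(F_+)|$ and $|Q_r-z_r^{q-1}\Phi(F_+)|$ are at most $\varepsilon e^{-\bar F}M^{q-1}$, and $R\le2+2M$.
\item If $F>\bar F$, then $G_{r,k}\le0$.
\item If $F\ge1/K$, then $0\le P_r-pKQ_r\le p$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: Reducing the test error to the probes.} The small margin data add far more noise than signal to the weights, whatever the schedule. Let $\mathrm{err}_k$ be the test error conditional on a small margin point with feature $k$.

\begin{lemma}\label{lem:err}
At every iterate, $R\ge\frac12$. Fix $k$ and put $h_r=\beta C_{r,k}/(\sigma R)$.
\begin{enumerate}
\item If $\max_rh_r\le K^{-7}\max_r|h_r|$, then $\mathrm{err}_k\ge\frac12-o(1)$.
\item If $\min_rh_r\ge-K^{-4}$, then $\mathrm{err}_k\le\frac12+o(1)$.
\item If $\min_rh_r\ge K^2$, then $\mathrm{err}_k=o(1)$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3: Learning a feature requires sampling its window.} Fix a stopping time $T$ and let
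\[
H_k=\sum_{t<T:\ F^{(t)}\in I_k}\eta_t,\qquad H=\sum_{t<T:\ F^{(t)}\in[1/4,1]}\eta_t .
\]
We say that $k$ is \emph{sampled} if $H_k>K^{-23}H$.

\begin{lemma}\label{lem:unsampled}
If $k$ is not sampled, then $\mathrm{err}_k\ge\frac12-o(1)$ at time $T$.
\end{lemma}

\paragraph{Step 4: Counting the sampled windows.} This is the central step. Sampling two late windows forces $H$ to be exponentially small. The schedule is then too weak to steer the clock between the earlier windows, which must be reached by coasting.

\begin{lemma}\label{lem:count}
At most $K/D_\le(\gamma)+o(K)$ features are sampled. If $\gamma_t\equiv\gamma$, at most $K/D(\gamma)+o(K)$ are sampled.
\end{lemma}

The test error is $\frac1K\sum_k\mathrm{err}_k+O(1/K)$. Lemmas~\ref{lem:unsampled} and~\ref{lem:count} therefore give both lower bounds in Theorem~\ref{thm:main}.

\section{Analysis of the constant learning rate}\label{sec:upper}

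We now set $\gamma_t\equiv\gamma$, $\eta_t\equiv\eta$ and $T=K^2$.

\paragraph{Step 1: Coasting.} The first gradient gives every neuron nearly the same velocity along $\bm v$. Later gradients barely change the motion in this direction.

\begin{lemma}\label{lem:coast}
For $1\le t\le T$ and all $r$, we have $|z_r^{(t)}-(1-\gamma^t)|\le4\gamma_*^{3K}$. If $D(\gamma)$ is finite and divides $K+k$, then $F^{(t)}\in I_k'$ for some $t<T$.
\end{lemma}

\paragraph{Step 2: Learning the visited features.} One visit to $I_k'$ outweighs the negative part of the filter at all other times.

\begin{lemma}\label{lem:learn}
At time $T$, we have $\mathrm{err}_k\le\frac12+o(1)$ for all $k$, and $\mathrm{err}_k=o(1)$ if $D(\gamma)$ is finite and divides $K+k$. If $D(\gamma)=1$, the training error tends to zero in probability.
\end{lemma}

This gives the upper bound on $\Err(\gamma)$. It also gives the upper bound on $\Err_\le(0)=\Err(0)$. For $\gamma>0$, let $\gamma'=\gamma_*^{D_\le(\gamma)}\le\gamma$. Then $\Err_\le(\gamma)\le\Err(\gamma')$ and $D(\gamma')=D_\le(\gamma)$, which completes the proof of Theorem~\ref{thm:main}.

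\section{Discussion}

Our classification is a worst-case statement. The distribution is tuned to $\gamma_*$, the windows are exponentially narrow, and we give no polynomial bound on $N$ or $d$ in terms of $K$. Unlike the result of \citet{jl}, our upper bound concerns an early-stopped iterate, with small classification error but not small logistic loss. The result does not predict erratic behavior on natural data. It shows that a theorem exchanging momentum for learning rate needs assumptions beyond convexity and linear separability.

A quadratic loss is one such assumption. With constant parameters, the residual polynomials of \eqref{eq:HB} satisfy a three-term recurrence and have positive real roots. GD reproduces the iterate by using the reciprocal roots as learning rates, as in the classical Chebyshev schedule of \citet{young}.

Some implementations multiply the whole momentum buffer by $\eta_t$. This corresponds to $\gamma_t=\gamma\eta_t/\eta_{t-1}$. For that convention, our bound on $\Err(\gamma)$ covers all constant learning rates, our bound on $\Err_\le(\gamma)$ covers all non-increasing schedules, and the statement for GD is unchanged. We leave open increasing schedules in that convention, as well as weight decay and mini-batch noise.

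\appendix

\section{Simulation and filters}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
When $\gamma_t\equiv\gamma$, the weights in \eqref{eq:unroll} are $\omega_{t,T}=\eta_t(1-\gamma^{T-t})$. Given a schedule $(\eta_t)$ for momentum $\gamma^l$, run momentum $\gamma$ with learning rate $\eta_t$ at time $lt$ and zero at all other times. Its iterates satisfy
\[
\widetilde{\bm W}^{(lT)}=\bm W^{(0)}-\sum_{t<T}\eta_t(1-\gamma^{l(T-t)})\nabla\widehat L(\widetilde{\bm W}^{(lt)}).
\]
This is the recursion for momentum $\gamma^l$, so $\Err(\gamma)\le\Err(\gamma^l)$.

For a fixed schedule and fixed $T$, the iterate with momentum $\gamma^l$ converges to the GD iterate as $l\to\infty$. Since ties count as errors, the test error is upper semicontinuous in $\bm W$, by Fatou's lemma. Hence $\Err(\gamma)\le\Err(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
\textbf{Density.} Let $E=\{0\}\cup[1/K,\infty]$. We claim that the functions $\psi_j(x)=e^x\Sg(jx)$, $j\ge1$, span a dense subspace of $C(E)$. As in \citet{cybenko}, it suffices to show that a finite signed measure $\nu$ annihilating them is zero.

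As $j\to\infty$, $\psi_j$ converges boundedly to $\frac12\one_{\{0\}}$, so $\nu(\{0\})=0$. On the rest of $E$, put $s=e^{-x}\in[0,s_0]$, where $s_0=e^{-1/K}$, and let $\mu_j=\int s^{j-1}d\nu$. The uniformly convergent expansion $\psi_j=\sum_{l\ge1}(-1)^{l-1}s^{lj-1}$ gives $\mu_j=\sum_{l\ge2}(-1)^l\mu_{lj}$. Thus a bound $|\mu_j|\le C\rho^j$ for all $j$, with $\rho<1$, implies $|\mu_j|\le\frac{C}{1-\rho}\rho^{2j}$ for all $j$. We start from $\rho=s_0$ and iterate. The product $\prod_{i\ge0}(1-s_0^{2^i})^{-1}$ is finite, so every $\mu_j$ vanishes. The Weierstrass theorem gives $\nu=0$.

\textbf{Construction.} Fix $k$ and a continuous $g$ with $\one_{I_k'}\le g\le\one_{I_k}$. Approximating $g-3\theta$ within $\theta$ yields a finite combination $B$ of the functions $\Sg(jx)$ such that
\[
e^{-x}(\one_{I_k'}(x)-4\theta)\le B(x)\le e^{-x}(\one_{I_k}(x)-2\theta)\qquad\text{for }x\in\{0\}\cup[1/K,\infty).
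\]
By continuity, $B\le-\theta$ on $[0,x_1]$ for some $x_1\in(0,1/K)$. For a positive integer $L$, let
\[
U_L(x)=e^{3L/(2K)}\big(\Sg(Lx)-\Sg(2Lx)\big).
\]
This function is nonnegative on $[0,\infty)$ and vanishes at $0$. As $L\to\infty$, it tends uniformly to $\infty$ on $[x_1,1/K]$ and uniformly to $0$ on $[2/K,\infty)$. Choose $L$ so that $B-U_L\le-\theta$ on the first interval and $U_L\le\theta$ on the second. Then $B_k(x)=B(x)-U_L(x)-\frac{3\theta}2\Sg(x/2)$ has the required form and satisfies \eqref{eq:Bup} and \eqref{eq:Blow}. Padding with zero coefficients makes $J$ independent of $k$.
\end{proof}

\section{Gradients and updates}\label{app:grad}

\subsection{Constants and the good event}

Let $\bar b=\max_{j,k}|b_{jk}|$. In the proof of Lemma~\ref{lem:grad}, we first choose $\bar F$, and then $\delta\le K^{-3}/\bar b$ and a tolerance $\iota\le\gamma_*^{3K}$. After that we choose $n$, $N$ and $d\ge e^{2K}$, in this order. None of these choices involves $\gamma$ or the schedule. We work on the following event.
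\begin{enumerate}
\item[(G1)] Each type of large margin point and each type of probe has empirical frequency within a factor $1\pm\iota$ of its probability.
\item[(G2)] For all $r,k,i$, we have $|z_r^{(0)}|,|c_{r,k}^{(0)}|\le K\sigma_0$ and $|\langle\bm w_r^{(0)},\bm u_i\rangle|\le\sigma_0\log d$. Moreover, $\max_rz_r^{(0)}\ge\sigma_0$.
\item[(G3)] For all $r$, $\big|\frac1n\sum_{i=1}^n\langle\bm w_r^{(0)}/\sigma_0,\bm u_i+\kappa\bm v\rangle^{q-1}-1\big|\le\gamma_*^{3K}$.
\item[(G4)] The vectors $\Pi\bm w_r^{(0)}$ and $d\,\bm\xi_i$, where $\bm\xi_i$ ranges over the training noise, have Gram matrix within $d^{-1/4}$ of the identity in operator norm.
\end{enumerate}
This event has probability $1-o(1)$. Indeed, (G1) follows from the law of large numbers in $N$, and (G2) from Gaussian tails and the independence of the $K$ neurons. Property (G3) follows from the law of large numbers in $n$, since $|\kappa z_r^{(0)}/\sigma_0|\le\gamma_*^{3K}$. For (G4), the matrix has size at most $m+N$, and each entry deviates from the identity by order $d^{-1/2}$ in mean square.

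\subsection{Decomposition of the weights}

By \eqref{eq:grad} and \eqref{eq:unroll}, each small margin training point $i$, with feature $k_i$, enters $\bm w_r$ with a coefficient $\lambda_{r,i}\ge0$. Thus
\begin{equation}\label{eq:dec}
\Pi\bm w_r=\Pi\bm w_r^{(0)}+\sum_i\lambda_{r,i}\bm\xi_i,\qquad c_{r,k}=c_{r,k}^{(0)}+C_{r,k}+\beta\sum_{i:\,k_i=k}\lambda_{r,i}.
\end{equation}
Monotonicity and (G2) give, at all times,
\begin{equation}\label{eq:M}
z_r\ge-K\sigma_0,\qquad M\ge\sigma_0,\qquad M^q\le KF_++1,\qquad z_r-z_r^{(0)}\le(K+1)M.
\end{equation}
The component of a probe along $\bm w_k^*$ is at most $\delta\bar b$ times its component along $\bm v$ in absolute value. Hence $|C_{r,k}|\le\delta\bar b(z_r-z_r^{(0)})\le M$, and
\begin{equation}\label{eq:chat}
|c_{r,k}^{(0)}+C_{r,k}|\le(K+1)M.
\end{equation}
Let $F_{jk}=\frac1m\sum_r(z_r+\delta b_{jk}c_{r,k})^q$, so that probe $(j,k)$ has margin $A_jF_{jk}$. By (G1), there are $\rho_{jk}\in[1-\iota,1+\iota]$ such that
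\begin{equation}\label{eq:GQ}
\begin{aligned}
G_{r,k}&=\sum_j\rho_{jk}A_jb_{jk}\Sg(A_jF_{jk})(z_r+\delta b_{jk}c_{r,k})^{q-1},\\
Q_r&=\frac1K\sum_{j,k}\rho_{jk}A_j\Sg(A_jF_{jk})(z_r+\delta b_{jk}c_{r,k})^{q-1}.
\end{aligned}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:grad}}

\paragraph{Item 2.} Suppose $F\ge2$, so that $M^q\le2KF$. By \eqref{eq:dec} and \eqref{eq:chat}, $c_{r,k}\ge-(K+1)M$. If $b_{jk}>0$, it follows that
\[
F_{jk}\ge F-q(2M)^{q-1}\delta\bar b(K+1)M\ge0.9F.
\]
Similarly, $F_{jk}\le1.1F$ if $b_{jk}<0$.

Put $S=\max(|z_r-\theta\delta c_{r,k}|,|z_r-2\theta\delta c_{r,k}|)$. The two linear forms in this maximum span all linear forms in $(z_r,\delta c_{r,k})$. Also, $b_{jk}>0$ implies $A_j\ge1$. The positive terms of $G_{r,k}$ in \eqref{eq:GQ} therefore sum to at most $C_Ke^{-0.9F}S^{q-1}$, where $C_K$ depends only on $K$ and the filters. The terms $j=-1,0$ sum to at most $-\frac\theta8e^{-0.55F}S^{q-1}$. It suffices to choose $\bar F\ge2$ with $C_Ke^{-0.35\bar F}\le\theta/8$.

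\paragraph{Item 1.} Let $\Lambda=\frac1d\sum_{r,i}\lambda_{r,i}$. We first prove the conclusions at an iterate where $F\le\bar F$ and $\Lambda\le M$.

By (G4), $R\le2+2\Lambda\le2+2M$. By \eqref{eq:dec}, \eqref{eq:chat} and $\beta d\le1$, we have $|c_{r,k}|\le2KM$. Moreover, $M\le K\bar F+1$ and $|F-F_+|\le(K\sigma_0)^q$. Since $\Sg$ is Lipschitz, \eqref{eq:GQ} shows that both approximation errors are at most $C'_K(\delta+\iota+\sigma_0)M^{q-1}$, where $C_K'$ depends only on $K$, the filters and $\bar F$. We choose $\delta,\iota$ small enough and $d$ large enough to make this at most $\varepsilon e^{-\bar F}M^{q-1}$.

Two more estimates hold at such an iterate. First, $\Phi(F_+)\ge\Sg(\bar F)\ge e^{-\bar F}/2$. Considering a neuron with $|z_r|=M$ gives
\begin{equation}\label{eq:Plow}
\sum_rP_r\ge pe^{-\bar F}M^{q-1}.
\end{equation}
Second, $M\ge d^{-1/2}$ gives $R\le4\sqrt dM$, so every small margin training point satisfies
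\begin{equation}\label{eq:act}
|\langle\bm w_r,\bm x_i\rangle|\le2K\beta M+8M/\sqrt d\le M.
\end{equation}

We now prove by induction on $T$ that $F^{(T)}\le\bar F$ implies $\Lambda^{(T)}\le M^{(T)}$. Since $F$ is non-decreasing, the induction hypothesis gives \eqref{eq:Plow} and \eqref{eq:act} at all $t<T$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda^{(T)}\le\frac{qm}d\sum_{t<T}\omega_{t,T}(M^{(t)})^{q-1}\le\frac{qme^{\bar F}}{dp}\sum_r(z_r^{(T)}-z_r^{(0)})\le M^{(T)},
\end{equation}
where the last step uses \eqref{eq:M} and holds for $d$ large.

\paragraph{Item 3.} The difference $P_r-pKQ_r$ is the contribution of the large margin data, and it is nonnegative. Fix $i\in[n]$, and put $a_r=\langle\bm w_r,\bm u_i+\kappa\bm v\rangle$ and $a=\max_ra_r$. By monotonicity and (G2), every $a_r\ge-2\sigma_0\log d$. Since $F\ge1/K$ implies $\max_rz_r\ge1/K$, we have $a\ge\kappa/(2K)$, and hence $|a_r|\le a$. As $\alpha\sigma_0\log d=o_d(1)$, this point has margin at least $(\alpha a)^q-1$. Its contribution to $P_r$, per unit of frequency, is at most
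\[
q\kappa\alpha^qa^{q-1}e^{1-(\alpha a)^q}\le2eqK(\alpha a)^qe^{-(\alpha a)^q}.
\]
This is $o_d(1)$, because $\alpha a\ge\alpha\kappa/(2K)\to\infty$. In particular, it is at most $p$. \qed

\section{Learning with arbitrary schedules}

\subsection{Proof of Lemma~\ref{lem:err}}

We use the following inequality of \citet{cw}. If $Y$ is a nonzero polynomial of degree at most $q$ in independent Gaussian variables, then $\mathbb P[|Y|\le s(\mathbb EY^2)^{1/2}]\le Cqs^{1/q}$ for all $s>0$, with an absolute constant $C$.

By \eqref{eq:dec}, each $\Pi\bm w_r$ is a nonnegative combination of the vectors in (G4). Consequently,
\[
\|\Pi\bm w_r\|_2\ge\frac12\Big(1+\frac1{d^2}\sum_i\lambda_{r,i}^2\Big)^{1/2},\qquad\langle\Pi\bm w_r,\Pi\bm w_s\rangle\ge-2d^{-1/4}R^2.
\]
In particular, $R\ge\frac12$ and $\sum_i\lambda_{r,i}\le2d\sqrt NR$. With $\tilde h_r=\beta c_{r,k}/(\sigma R)$, we obtain
\[
|\tilde h_r-h_r|\le2Kd^{-1/3}+2\sqrt Nd^{-1/6}\le K^{-4}.
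\]

The margin of a test point with feature $k$ has the sign of $Z=\sum_r(\tilde h_r+g_r)^q$, where $g_r=\langle\bm w_r,\bm\xi\rangle/(\sigma R)$. The $g_r$ are centered and jointly Gaussian, and their largest variance is $1$. Thus $\max_r|g_r|\le K$ with probability $1-o(1)$. The bounds on $Z$ below hold on this event.

Let $Y=\sum_rg_r^q$ and $\Sigma_{rs}=\mathbb Eg_rg_s\ge-2d^{-1/4}$. Since $\mathbb Eg_r^3g_s^3=9\Sigma_{rr}\Sigma_{ss}\Sigma_{rs}+6\Sigma_{rs}^3$, for both values of $q$ we have $\mathbb EY^2\ge1-30m^2d^{-1/4}\ge\frac12$. Hence $\mathbb P[|Y|\le24/K]=o(1)$. As $Y$ is symmetric, the events $Y<-24/K$ and $Y>24/K$ each have probability $\frac12-o(1)$.

For item 1, put $h=\max_r|h_r|$. If $h\le K^3$, then every $\tilde h_r\le2K^{-4}$, so
\[
Z\le Y+m\cdot3(2K)^2\cdot2K^{-4}=Y+24/K.
\]
Thus $Z<0$ with probability at least $\frac12-o(1)$. If $h>K^3$, the hypothesis forces $h_r=-h$ for some $r$, and $\tilde h_r+g_r\le-h/2$ for this neuron. Every other neuron has $\tilde h_r+g_r\le K^{-7}h+1+K\le3h/K^2$. Hence $Z\le-(h/2)^q+K(3h/K^2)^q<0$.

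For item 2, every $\tilde h_r\ge-2K^{-4}$, so $Z\ge Y-24/K$. For item 3, every term of $Z$ is positive. \qed

\subsection{Proof of Lemma~\ref{lem:unsampled}}

Let $\pi_t=\omega_{t,T}\exp(-F_+^{(t)})$ if $t<T$ and $F^{(t)}\le\bar F$, and let $\pi_t=0$ otherwise. Put $\Omega=\sum_t\pi_t(M^{(t)})^{q-1}$, and let $\Omega_k$ be the part of this sum where $F^{(t)}\in I_k$. When $F\in[\frac14,1]$, we have $\frac14\le M\le K+1$. Hence
\[
\Omega_k\le(K+1)^2H_k,\qquad\Omega\ge(1-\gamma)H/(16e).
\]
Since $H_k\le K^{-23}H$, it follows that $\Omega_k\le\varepsilon\Omega$. Items 1 and 2 of Lemma~\ref{lem:grad}, together with \eqref{eq:Bup}, give
\[
\frac{C_{r,k}^{(T)}}{p\delta}\le\Omega_k+\varepsilon\Omega-\theta\sum_t\pi_t(z_r^{(t)})^{q-1}.
\]
For every $r$, the right-hand side is at most $2K^{-20}\Omega$. Since $\sum_rz_r^{q-1}\ge M^{q-1}$, the last sum is at least $\Omega/K$ for some $r$. For this neuron, the right-hand side is at most $-\frac12K^{-11}\Omega$. Therefore $\max_rC_{r,k}\le4K^{-9}\max_r|C_{r,k}|$, and item 1 of Lemma~\ref{lem:err} applies. \qed

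\subsection{Proof of Lemma~\ref{lem:count}}

In this proof, $\poly$ stands for $K^C$, where $C$ is an absolute constant that may change between occurrences. We may assume that at least two features are sampled. Let $a<b$ be the two largest, and put $\Delta=\gamma_*^{K+a}$. For each sampled $k$, let $t_k<T$ be the first time with $F^{(t_k)}\in I_k$. These times increase with $k$.

\paragraph{The total learning rate is small.} For $x>0$, we have $\Sg(x)\le\Phi(x)\le1+\sum_{j\ge1}je^{-jx}\le1+x^{-2}$. By Lemma~\ref{lem:grad}, whenever $F\in[\frac14,1]$,
\begin{equation}\label{eq:P}
0\le P_r\le p\cdot\poly\quad\text{for all }r,\qquad P_r\ge p\quad\text{if }z_r\ge\tfrac12.
\end{equation}
At time $t_a$, some neuron has $z_r\ge\frac12$. All visits to $I_a$ occur in $[t_a,t_b)$, and step $t$ increases $z_r$ by at least $(1-\gamma)\eta_tP_r^{(t)}$. Therefore
\[
\frac{(1-\gamma)pH_a}{4m}\le F^{(t_b)}-F^{(t_a)}\le2q\Delta.
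\]
Since $a$ is sampled, we conclude that
\begin{equation}\label{eq:H}
pH\le\poly\cdot\Delta.
\end{equation}

\paragraph{The clock coasts.} Let $\tau\ge1$ be the first time with $F^{(\tau)}\ge\frac14$. For $t\ge\tau$, define
\[
\nu_r=z_r^{(\tau)}-z_r^{(\tau-1)}\ge0,\qquad x_t=\sum_{s\ge t}\prod_{l=\tau}^s\gamma_l,\qquad\bar z_r=z_r^{(\tau)}+x_\tau\nu_r.
\]
We have $x_t-x_{t+1}=\prod_{l=\tau}^t\gamma_l\ge(1-\gamma)x_t$. Thus $x_\tau\le\gamma/(1-\gamma)$ and
\begin{equation}\label{eq:x}
x_{t+1}\le\gamma x_t,\quad\text{with equality if }\gamma_t\equiv\gamma.
\end{equation}
If all learning rates from time $\tau$ on were zero, $z_r^{(t)}$ would equal $\bar z_r-x_t\nu_r$. For $\tau\le t\le t_b$, the actual trajectory exceeds this by $\sum_{s=\tau}^{t-1}\omega_{s,t}P_r^{(s)}$. By \eqref{eq:P} and \eqref{eq:H},
\begin{equation}\label{eq:free}
0\le z_r^{(t)}-(\bar z_r-x_t\nu_r)\le\poly\cdot\Delta.
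\end{equation}
Let $\varphi(x)=\frac1m\sum_r(\bar z_r-x\nu_r)^q$. Since $F^{(\tau)}\le1$, \eqref{eq:M} gives $\nu_r,|\bar z_r|\le\poly$. Hence
\begin{equation}\label{eq:phi}
|F^{(t)}-\varphi(x_t)|\le\poly\cdot\Delta\qquad\text{for }\tau\le t\le t_b.
\end{equation}

Between times $\tau-1$ and $t_b$, the clock increases by at least $\frac14$, so some $z_r$ increases by at least $1/\poly$. By \eqref{eq:free}, this increase is at most $\nu_r/(1-\gamma)+\poly\cdot\Delta$. As $\Delta\le\gamma_*^K$, we get $\nu_r\ge1/\poly$. For this neuron and $x\in[0,x_\tau]$,
\[
\bar z_r-x\nu_r\ge z_r^{(\tau)}\ge\nu_r-K\sigma_0\ge\nu_r/2.
\]
Every term of $-\varphi'(x)=\frac qm\sum_r\nu_r(\bar z_r-x\nu_r)^{q-1}$ is nonnegative. It follows that, on $[0,x_\tau]$,
\begin{equation}\label{eq:der}
1/\poly\le-\varphi'\le\poly,\qquad|\varphi''|\le\poly.
\end{equation}

\paragraph{The resting point is close to $1$.} By \eqref{eq:x}, \eqref{eq:der} and \eqref{eq:phi},
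\[
\frac{(1-\gamma)x_{t_a}}{\poly}\le\varphi(x_{t_b})-\varphi(x_{t_a})\le\poly\cdot\Delta.
\]
Hence $x_{t_a}\le\poly\cdot\Delta$. Since $|1-F^{(t_a)}|\le2q\Delta$, \eqref{eq:phi} and \eqref{eq:der} give $|1-\varphi(0)|\le\poly\cdot\Delta$.

\paragraph{The earlier windows are spaced apart.} All but at most $\sqrt K+2$ sampled features satisfy $k\le a-\sqrt K$. For these, $\poly\cdot\Delta\le\gamma_*^{K+k}/K$. The definition of $I_k$ therefore gives
\[
\varphi(0)-\varphi(x_{t_k})=q\gamma_*^{K+k}(1+O(1/K)).
\]
By \eqref{eq:der}, $0<x_{t_k}\le\poly\cdot\gamma_*^K$. Taylor's formula and \eqref{eq:der} then yield $|\varphi'(0)|\,x_{t_k}=q\gamma_*^{K+k}(1+O(1/K))$. For two such features $k<l$, we obtain
\begin{equation}\label{eq:ratio}
x_{t_l}/x_{t_k}=\gamma_*^{\,l-k}(1+O(1/K)).
\end{equation}

Suppose that $\gamma_t\equiv\gamma$. By \eqref{eq:x}, the left-hand side of \eqref{eq:ratio} lies in the closed set $\{0,\gamma,\gamma^2,\dots\}$. For each fixed positive integer $j<D(\gamma)$, the number $\gamma_*^j$ has positive distance from this set. So $l-k\ne j$ once $K$ is large. If $D(\gamma)$ is finite, there are thus at most $K/D(\gamma)+1$ such features. If $D(\gamma)=\infty$, their minimum spacing tends to infinity, so there are $o(K)$ of them.

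For general $(\gamma_t)$, the left-hand side of \eqref{eq:ratio} lies in $[0,\gamma]$. The same argument applies with $D_\le(\gamma)$ in place of $D(\gamma)$. \qed

\section{Learning with the constant learning rate}

\begin{proof}[Proof of Lemma~\ref{lem:coast}]
At time $0$, every large margin point has margin $o_d(1)$, so its sigmoid factor is $\frac12+o_d(1)$. By (G1), (G3) and the choice of $\alpha$, the contribution of these points to $\eta P_r^{(0)}$ is within $3\gamma_*^{3K}$ of $1$.

We argue by induction on $t$. If the bound holds at times $1\le s<t$, then $F^{(s)}\in[2/K,2]$ at these times. By Lemma~\ref{lem:grad}, each such $P_r^{(s)}$ is bounded by a constant independent of $d$ and $\gamma$. The same is true of the contribution of the probes at time $0$. Since $\eta T=o_d(1)$ and $z_r^{(0)}=o_d(1)$, \eqref{eq:unroll} gives
\[
|z_r^{(t)}-(1-\gamma^t)|\le3\gamma_*^{3K}+o_d(1)\le4\gamma_*^{3K}.
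\]

Now suppose that $\gamma_*^{D(\gamma)}=\gamma^l$ and that $D(\gamma)$ divides $K+k$. At time $t=l(K+k)/D(\gamma)<K^2$, we have $\gamma^t=\gamma_*^{K+k}$. Hence
\[
F^{(t)}=(1-\gamma_*^{K+k})^q+O(\gamma_*^{3K})=1-q\gamma_*^{K+k}(1+O(\gamma_*^K)),
\]
which lies in $I_k'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
For $1\le t\le T$, Lemma~\ref{lem:coast} gives $M\le2$ and $F\in[2/K,2]$. It also shows that every $z_r\ge\frac12$ when $F\in I_k'$. By Lemma~\ref{lem:grad} and \eqref{eq:Blow},
\[
G_{r,k}^{(t)}\ge\tfrac1{12}\one_{I_k'}(F^{(t)})-25\theta.
\]
This also holds at $t=0$, because $F_+^{(0)}=o_d(1)$, $M^{(0)}\le1$ and $B_k$ is continuous.

Let $V_k=1$ if the clock visits $I_k'$ before time $T$, and $V_k=0$ otherwise. Summing over $t<T$ and using $\beta p\delta\eta=K^3\sigma$, we obtain
\[
\frac{\beta C_{r,k}^{(T)}}\sigma\ge\frac{1-\gamma}{12}K^3V_k-25K^{-5}.
\]
Lemmas~\ref{lem:grad} and~\ref{lem:err} give $\frac12\le R\le6$. Thus $\min_rh_r\ge-K^{-4}$ for every $k$, and $\min_rh_r\ge K^2$ when $V_k=1$. Lemmas~\ref{lem:err} and~\ref{lem:coast} now give the claims on $\mathrm{err}_k$.

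Finally, suppose that $D(\gamma)=1$. Then every $V_k=1$, so $\beta c_{r,k}^{(T)}\ge\sigma K^2/3$ for all $r,k$. The first inequality in \eqref{eq:Lambda} gives $\Lambda^{(T)}\le1/d$. By (G4), for every training noise vector,
\[
|\langle\bm w_r^{(T)}-\bm w_r^{(0)},\bm\xi_i\rangle|\le4\Lambda^{(T)}/d\le\sigma.
\]
A small margin training point is therefore classified correctly unless $\max_r|\langle\bm w_r^{(0)},\bm\xi_i\rangle|>K\sigma$. The initialization is independent of the noise, so the expected fraction of such points is $o(1)$. The other two groups of data make up an expected fraction $2/K$ of the sample. Markov's inequality completes the proof.
\end{proof}

\end{document}
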